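# Understanding SwAV and DINO via Expander Decompositions of the Augmentation Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive methods avoid collapse either with a predictor (BYOL, SimSiam) or by sharpening and balancing the target (SwAV, DINO). The Rank Differential Mechanism offers one spectral explanation for both families, but its support for the second is empirical. In this work, we identify the structure of the stable states of SwAV and DINO with unconstrained features. They are soft *expander decompositions* of the augmentation graph, with a spectral gap set by the two temperatures. On every graph, a duplicated prototype is stable against splitting exactly when its local random walk has gap at least $1-\tau_t/\tau_s$. Under a bound on the range of the outputs, at every stable state all but a bounded number of prototypes have at least half of this gap. We deduce lower bounds on the rank and guarantees for linear probing, with no assumption that classes are internally well connected. We also prove that a rank difference alone does not prevent collapse, and that centering admits collapsed attractors which Sinkhorn balancing excludes.

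## 1 Introduction

Non-contrastive learning trains an online branch to predict a gradient-detached target branch on another view of the same image. Constant outputs solve this task, so each method makes its branches asymmetric. BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) add a predictor. SwAV (Caron et al., 2020) and DINO (Caron et al., 2021) assign each view softly to $k$ prototypes. They sharpen the target with a temperature $\tau_t$ below the online temperature $\tau_s$, and balance it by Sinkhorn iterations or by centering.

Zhuo et al. (2023) observed that in all four methods the target has a higher effective rank than the online output. Their Rank Differential Mechanism (RDM) supposes that the branches share an eigenspace and differ by a monotone spectral filter, and argues that the resulting gap pulls the rank upward. For linear predictors, a spectral description of the stable states has since been proved (Arbel et al., 2026). For sharpening and balancing, Zhuo et al. found a spectral analysis difficult and relied on measurements. This leaves the following question:

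> *Why do sharpening and balancing prevent dimensional collapse, and what do they learn?*

We answer it for the stable states of the population dynamics. The key object is the graph of positive pairs whose two views are assigned to the same prototype. We call the explanation the *local expansion mechanism*. Our contributions are as follows.

- **A rank difference is not enough.** Both methods have attractors that satisfy the two hypotheses of RDM and yet discard the leading eigenfunctions of the graph. If $\tau_s>2\tau_t$, the online effective rank can be arbitrarily close to one (Theorem 1).
- **Stable states are expander decompositions.** Every duplicated prototype has spectral gap at least $1-\tau_t/\tau_s$ (Theorem 2). Without any duplication, all prototypes have half of this gap, apart from a number controlled by the graph and the range of the outputs (Theorem 3).
- **Local expansion gives rank and accuracy.** In these regimes, a stable state either has large rank or linearly represents every function that the augmentations nearly preserve (Theorems 4 and 5).
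- **Sinkhorn balancing is safer than centering.** On one family of graphs, DINO has attractors of bounded rank, while every stable state of SwAV has many distinct prototypes (Theorem 6).

## 2 Related Work

**Non-contrastive Learning.** Tian et al. (2021) and Wen & Li (2022) analyze predictors in linear and shallow networks. Ponce et al. (2025) show that stop-gradient dynamics are in general not gradient flows. The closest result to ours is that of Arbel et al. (2026), who classify the stable equilibria for unconstrained encoders and an optimal regularized linear predictor. These equilibria span leading canonical correlation subspaces or collapse. Theorem 1 shows that this description fails for SwAV and DINO.

**Prototype Collapse.** Govindarajan et al. (2024) found that trained models of the DINO family contain many nearly identical prototypes. In one model, 65,536 prototypes reduce to 1,157 distinct ones. Kittler et al. (2026) motivate centering by a regularized KL objective. We know of no earlier rank or downstream guarantee for the stable states of either method on general augmentation graphs.

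**Graphs and Clustering.** We use the augmentation graph of HaoChen et al. (2021), who bound the probing error of minimizers of a contrastive loss. Expander decompositions appear in Kannan et al. (2004). Alternating graph averaging with entrywise powers is the idea of Markov clustering (van Dongen, 2000). Testing whether coincident clusters split comes from deterministic annealing (Rose et al., 1990), where the test uses the Hessian of an objective. Our Jacobian is generally not self-adjoint, and we control it with an inequality of Kahan (1975).

## 3 A Rank Difference Does Not Prevent Collapse

**Problem Setup.** Let $\mathcal X$ be a finite set of views. A positive pair $(x,x^+)$ consists of two independent augmentations of one image. It has joint law $\mathcal P$ and marginal $\pi>0$. Unless marked otherwise, norms and inner products are those of $L^2(\pi)$. The operator
$$(Af)(x)=\mathbb E[f(x^+)\mid x]$$
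is self-adjoint, with eigenvalues $1=\lambda_1(A)\ge\lambda_2(A)\ge\dots\ge0$.

A *state* is an online output $p_c(x)>0$, $c\in[k]$, with $\sum_cp_c(x)=1$. Put $\beta=\tau_s/\tau_t>1$ and $\gamma=1/\beta$. The target $q=T(p)$ is
$$q_c(x)=u(x)\,v(c)\,p_c(x)^\beta,\qquad \sum_cq_c(x)=1. \tag{1}$$
DINO centers the logits, which means $v(c)=\exp(-\beta\,\mathbb E\log p_c)$. SwAV uses the Sinkhorn scaling, which chooses $v$ so that $\mathbb Eq_c=1/k$. Both maps are real-analytic on positive matrices. Prototypes $c\ne c'$ are *duplicates* if $p_c=p_{c'}$, and then $q_c=q_{c'}$.

**Training Dynamics.** Like Zhuo et al., we update the outputs directly. Averaging over the positive sample gives
$$p\leftarrow(1-\eta)\,p+\eta\,AT(p),\qquad 0<\eta<1. \tag{2}$$
This is natural gradient descent on the cross entropy with a detached target. A momentum teacher that averages the logits of a fully trained student has the same equilibria and linearization.

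An *equilibrium* satisfies $p=Aq$. It is *stable* if the derivative of $A\circ T$ has no eigenvalue with real part above one. This is necessary for Lyapunov stability at any step size. It is *attracting* if the derivative has spectral radius below one.

**Measures of Dimensional Collapse.** Let $\mathbb C_p=\mathbb E\,p(x)p(x)^\top$, define $\mathbb C_q$ likewise, and let $\mathbb C_+=\mathbb E\,q(x)q(x^+)^\top$. The effective rank, $\operatorname{erank}$, is the exponential of the entropy of the normalized eigenvalues.

At an equilibrium put $\mu_c=\mathbb Eq_c=\mathbb Ep_c$ and $\tilde{\mathbb C}=\operatorname{diag}(\mu)^{-1/2}\mathbb C\operatorname{diag}(\mu)^{-1/2}$. For SwAV this normalization is a scalar. We use
$$R_p=\operatorname{Tr}\tilde{\mathbb C}_p,\qquad R_q=\operatorname{Tr}\tilde{\mathbb C}_q,\qquad \rho=\sum_c\max_xq_c(x).$$
The quantity $\rho$ does not change when a prototype is divided into copies. Appendix A.1 verifies
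$$R_p\le\operatorname{erank}\tilde{\mathbb C}_p,\qquad R_q\le\operatorname{erank}\tilde{\mathbb C}_q,\qquad 1\le R_p\le R_q\le\rho\le\operatorname{rank}\mathbb C_q. \tag{3}$$

Thus a rank difference in the sense $R_p\le R_q$ holds at every equilibrium, including the unstable ones. The next example shows that even a very large difference guarantees little.

Let a view be a uniform pair $(y,z)\in[m]\times[r]$, consisting of a class and a color. With probability $1-\delta$, the positive keeps the class and resamples the color. Otherwise it keeps the color and resamples the class. Centered functions of the class have eigenvalue $1-\delta$, and centered functions of the color have eigenvalue $\delta$.

**Theorem 1.** *Fix $\beta>1$. For every sufficiently large $r$ there is $\delta=\Theta(r^{\gamma-1})$ such that, for all $m\ge2$ and all multiples $k$ of $r$, both SwAV and DINO have an attracting equilibrium with these properties.*

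1. *It has $r$ distinct prototypes and depends only on the color. Every classifier built on it has error at least $1-1/m$.*
2. *The matrices $\mathbb C_p,\mathbb C_q,\mathbb C_+$ have aligned eigenspaces, and the filter $\sqrt{\lambda^p/\lambda^q}$ is increasing on the nonzero spectrum.*
3. *We have $\operatorname{erank}\mathbb C_q\ge0.9r$. If $\beta>2$, then $\operatorname{erank}\mathbb C_p\to1$ as $r\to\infty$.*

*If $m$ is fixed, $r$ is large and $m$ also divides $k$, there is a second attracting equilibrium, which separates the classes.*

Item 2 states Hypotheses 1 and 2 of RDM. The example does not contradict Theorem 4 of Zhuo et al., which has further conditions. It shows that a guarantee for sharpening needs another ingredient.

## 4 The Local Expansion Mechanism of Sharpening

### 4.1 Sharpening Amplifies a Random Walk Inside Each Prototype

Fix an equilibrium. The *local graph* of prototype $c$ has edge weights $\mathcal P(x,x^+)q_c(x)q_c(x^+)$. Its random walk and stationary law are
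$$K_cf=\frac{A(q_cf)}{p_c},\qquad \nu_c=\frac{\pi q_cp_c}{V_c},\qquad V_c=\langle q_c,p_c\rangle .$$
We have
$$V_c\langle f,K_cg\rangle_{\nu_c}=\langle q_cf,A(q_cg)\rangle, \tag{4}$$
so $K_c$ is self-adjoint on $L^2(\nu_c)$, with spectrum in $[0,1]$. Write $\theta_c=\lambda_2(K_c)$. The local graph is an expander when $\theta_c$ is bounded away from one. Let $K$ act on an $\mathcal X\times[k]$ matrix by applying $K_c$ to column $c$.

**Lemma 1.** *For perturbations $p_c\mapsto p_c(1+\psi_c)$, the derivative of $A\circ T$ is*
$$J=\beta K\Pi,\qquad(\Pi\psi)_c(x)=\psi_c(x)-a(x)-b(c).$$
*For DINO, $b(c)=\mathbb E\psi_c$ and $a=\sum_cq_c(\psi_c-b(c))$. For SwAV, $a(x)+b(c)$ is the least-squares additive fit to $\psi$ with weights $\pi(x)q_c(x)$.*

Sharpening multiplies a perturbation by $\beta$, and the local walk then damps it. Only the row term $a$ couples different prototypes in an essential way.

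### 4.2 Stable States Are Expander Decompositions

For duplicates the coupling cancels, so no assumption on the graph is needed.

**Theorem 2.** *Let $c,c'$ be duplicates at an equilibrium of SwAV or DINO. The perturbations $f\otimes(\mathbf e_c-\mathbf e_{c'})$ form an invariant subspace of $J$, with eigenvalues $0$ and $\beta\lambda_i(K_c)$ for $i\ge2$. Hence the pair is stable against splitting if and only if $\theta_c\le\gamma$.*

In general, the coupling might stabilize a prototype that is not an expander. The next theorem shows that it can do so only for boundedly many. Let
$$\omega=\max_{c,x,x'}\frac{p_c(x)}{p_c(x')}.$$

**Theorem 3.** *At every stable equilibrium of SwAV or DINO,*
$$\sum_{c=1}^k\sum_{i\ge2}\big(\lambda_i(K_c)-\gamma\big)_+^2\le2\,\omega^{12\beta+2}\operatorname{Tr}A^2 .$$
*Consequently, each view gives target mass at most $k_0/k$ to the prototypes with $\theta_c>(1+\gamma)/2$, where*
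$$k_0=\frac{8\,\omega^{14\beta+2}\operatorname{Tr}A^2}{(1-\gamma)^2}.$$
*If $\Lambda^{-1}\le\mathcal P(x,x')/(\pi(x)\pi(x'))\le\Lambda$ for all $x,x'$, then $k_0\le8\Lambda^{28\beta+5}/(1-\gamma)^2$, whatever $k$ and $|\mathcal X|$ are.*

For a threshold $\theta\in(0,1)$, call $c$ *good* if $\theta_c\le\theta$. Let $B(x)=\sum_{c\text{ not good}}q_c(x)$ be the remaining mass. At a stable equilibrium, the two theorems give:

| Regime | Methods | $\theta$ | Remaining mass |
|---|---|---|---|
| Every prototype is duplicated | both | $\gamma$ | $B=0$ |
| At most $r$ distinct prototypes | SwAV | $\gamma$ | $\mathbb EB\le r/k$ |
| Any state, $k>k_0$ | both | $(1+\gamma)/2$ | $\max B\le k_0/k$ |

The second row holds because at most $r$ prototypes lack a duplicate, and each has mass $1/k$. The next lemma explains why stable equilibria are the relevant ones.

**Lemma 2.** *For each $\eta$, the initial states from which (2) converges to an unstable equilibrium have Lebesgue measure zero. Under the $\Lambda$ condition, every trajectory stays in a compact set of states.*

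**Note on Plain Gradient Descent.** SwAV has no momentum teacher. Its duplicates with $\theta_c>\gamma$ are also unstable under ordinary gradient flow on the logits (Appendix A.3), so its first two rows in the table apply to that flow too.

### 4.3 Local Expansion Gives Rank and Linear Separability

A slowly varying function is nearly constant on an expander. The following lemma combines these local approximations. For $f:\mathcal X\to\mathbb R^\ell$ and a positive probability vector $w$ on $[k]$, define
$$D_w(f)=\frac12\,\mathbb E\Big[|f(x)-f(x^+)|^2\sum_c\frac{q_c(x)q_c(x^+)}{w_c}\Big].$$

**Lemma 3.** *At any equilibrium, put $f_c=\mathbb E_{\nu_c}f$ for good $c$ and $f_c=0$ otherwise. Then $h=f-\sum_cq_cf_c$ satisfies*
$$\|A^{1/2}h\|\le\sqrt{\tfrac{\theta}{1-\theta}D_w(f)}+\|Bf\|.$$
*For $w_c=\max_xq_c(x)/\rho$, we have $D_w(f)\le\rho\langle f,(I-A)f\rangle$.*

The first consequence concerns only the spectrum of the graph.

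**Theorem 4.** *Consider an equilibrium of SwAV or DINO.*

1. *Suppose that it is stable and every prototype is duplicated. Then every $f$ orthogonal to the online outputs $p_1,\dots,p_k$ satisfies*
$$\langle f,Af\rangle\le\frac{\rho}{\rho+\beta-1}\|f\|^2 .$$
*In particular, if $d=\operatorname{rank}\mathbb C_q<|\mathcal X|$, then $\lambda_{d+1}(A)\le d/(d+\beta-1)$.*
2. *If $\max B\le1/4$, then for every $j\le|\mathcal X|$,*
$$\rho\ge\min\Big\{\frac j3,\ \frac{1-\theta}{16(1-\lambda_j(A))}\Big\}.$$

For $d=1$, item 1 reads $\lambda_2(A)\le\gamma$. By Theorem 2, this is exactly the stability condition for complete collapse.

Now let $y:\mathcal X\to[m]$ be any labeling, and let $\pi_{\max}$ be its largest class probability. We measure the leakage between classes in three ways:
$$\alpha=\Pr[y(x)\ne y(x^+)],\qquad \alpha_\infty=\max_x\Pr[y(x^+)\ne y(x)\mid x],\qquad \varepsilon=\max_{y(x)\ne y(x')}\frac{\mathcal P(x,x')}{\pi(x)\pi(x')} .$$
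Let $\operatorname{Err}$ be the error of the best linear probe on the online output $p$.

**Theorem 5.** *At any equilibrium, put*
$$\xi=\frac{3\min\{\rho\alpha,\ R_q\alpha_\infty,\ \varepsilon\}}{1-\theta}+3\,\mathbb EB^2 .$$
*Then $\operatorname{Err}\le2\xi$ and $R_p\ge(1-\sqrt\xi)_+^2/\pi_{\max}$.*

Inserting the table gives our main guarantees.

**Corollary 1.** *The following hold at every stable equilibrium, for all labelings simultaneously.*

1. *For SwAV, on any graph and for any $k$, the number $r$ of distinct prototypes satisfies*
$$\operatorname{Err}\le6r\Big(\frac{\alpha}{1-\gamma}+\frac1k\Big),\qquad r\ge\min\Big\{\frac1{4\pi_{\max}},\ \frac{1-\gamma}{24\alpha},\ \frac k{24}\Big\}.$$
2. *For SwAV or DINO with $k\ge5k_0$,*
$$\operatorname{Err}\le\frac{12\min\{\rho\alpha,\varepsilon\}}{1-\gamma}+6\Big(\frac{k_0}k\Big)^2,\qquad \operatorname{erank}\tilde{\mathbb C}_q\ge\min\Big\{\frac1{4\pi_{\max}},\ \frac{1-\gamma}{48\alpha_\infty}\Big\}.$$
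*Moreover, $\operatorname{erank}\tilde{\mathbb C}_p\ge(1-o(1))/\pi_{\max}$ as $\varepsilon/(1-\gamma)$ and $k_0/k$ tend to zero.*

Guarantees for contrastive learning, such as that of HaoChen et al., divide the leakage by an expansion parameter of the data. Here stability supplies the expansion, and the denominator is $1-\tau_t/\tau_s$.

The factor $\rho$ reflects a real effect. The first equilibrium of Theorem 1 has $B=0$ at $\theta=\gamma$, error at least $1/2$, $\rho\le r$ and $\alpha=O(r^{\gamma-1})$. So $\rho\alpha$ cannot be replaced by $O(\rho^s\alpha)$ for any $s<1-\gamma$, even for arbitrarily large $k$. The upper and lower exponents meet as the target becomes sharp.

## 5 Sinkhorn Balancing Is Safer than Centering

Item 1 of Corollary 1 uses the equal masses of SwAV's prototypes. Centering equalizes only their geometric means, and the conclusion fails for it.

**Theorem 6.** *Let $g=\lceil2\beta/(\beta-1)\rceil$, let $m-1$ be a positive multiple of $g$, and let $k>g$. Take $\mathcal X=[m]$ with uniform $\pi$, and $Af=(1-\varepsilon)f+\varepsilon\,\mathbb Ef$ with $\varepsilon>0$. Suppose that*
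$$\zeta:=e^{4\beta}\,mk\,\varepsilon^{(\beta-1)/2}\le\frac1{25\beta}.$$
*Then DINO has an attracting equilibrium with at most $g+1$ distinct prototypes. Every stable equilibrium of SwAV has at least $\min\{m/4,\ (1-\gamma)/(24\varepsilon),\ k/24\}$ distinct prototypes.*

For example, $\beta=2.5$ gives a DINO attractor of rank at most five, for arbitrarily many classes. For fixed $m$ and small $\varepsilon$ we can take $\Lambda=1/\varepsilon$, and this attractor persists until $k$ is of order $\Lambda^{(\beta-1)/2}$. Thus, for DINO, item 2 of Corollary 1 does require a number of prototypes polynomial in $\Lambda$.

## 6 Conclusion

In this paper, we showed that sharpening makes a duplicated prototype split unless its local graph is an expander, and that the same holds for almost all prototypes of a wide head. This gives rank and linear-probing guarantees for SwAV and DINO, which a rank difference alone cannot provide.

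The results have the following limits. They concern population dynamics with unconstrained outputs and exact Sinkhorn scaling. We do not prove that training converges, or that every graph has a stable equilibrium. The threshold $k_0$ is far above practical sizes, and below it our guarantees rely on exact duplicates. Finally, we locate the optimal exponent of $\rho$ only within $[1-\gamma,1]$.

## A Omitted Proofs

### A.1 Proof of Equation (3)

Jensen's inequality gives $\mathbb E(\sum_cq_ct_c/\sqrt{\mu_c})^2\le\sum_ct_c^2$, so $\tilde{\mathbb C}_q\preceq I$. The same holds for $p$. Shannon entropy is at least min-entropy, so $\operatorname{erank}\ge\operatorname{Tr}/\lambda_{\max}$. This proves the first two inequalities.

Next, $\mu_c^2\le\|p_c\|^2\le\|q_c\|^2\le\mu_c\max q_c$. Dividing by $\mu_c$ and summing gives $1\le R_p\le R_q\le\rho$.

Finally, let $x_c$ maximize $q_c$. The matrix $(q_{c'}(x_c))_{c,c'}$ is stochastic, with trace $\rho$ and rank at most $\operatorname{rank}\mathbb C_q$. Its eigenvalues have modulus at most one, so its trace is at most its rank. ∎

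### A.2 Proof of Lemma 1

Differentiating the logarithm of (1) gives $\dot q_c=\beta q_c(\psi_c-a-b(c))$ for some $a$ and $b$. The row constraint gives
$$\sum_cq_c(\Pi\psi)_c=0. \tag{5}$$
For DINO, the formula for $v$ gives $b$, and (5) gives $a$. For SwAV, the column constraint gives $\mathbb E[q_c(\Pi\psi)_c]=0$. Together with (5), these are the normal equations of the stated fit. Finally, $A\dot q_c/p_c=\beta K_c(\Pi\psi)_c$.

We let $J$ act on all matrices $\psi$. Its range is tangent to the state space, so this adds only zero eigenvalues. ∎

### A.3 Proof of Theorem 2

Let $\psi=f\otimes(\mathbf e_c-\mathbf e_{c'})$. Put $\ell(f)=\mathbb Ef$ for DINO and $\ell(f)=\mathbb E[q_cf]/\mu_c$ for SwAV. Since $q_c=q_{c'}$, the equations of Lemma 1 are solved by
$$\Pi\psi=(f-\ell(f))\otimes(\mathbf e_c-\mathbf e_{c'}).$$
Also $K_c=K_{c'}$, so $J$ acts by $f\mapsto\beta(K_cf-\ell(f))$. This map annihilates constants and equals $\beta K_c$ modulo constants. Its spectrum is therefore as stated. ∎

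**Ordinary gradient flow for SwAV.** Here the logits move with velocity $AT(p)-p$. The same subspace is invariant, and the linearization on it is
$$Lf=\beta A\big(q_c(f-\ell(f))\big)-p_cf=L_0Sf,$$
where $L_0=p_c(\beta K_c-I)$ and $Sf=f-\frac{\beta}{\beta-1}\ell(f)$. Both factors are self-adjoint in $L^2(\pi q_c)$, and $S$ is invertible with exactly one negative eigenvalue.

If $\theta_c>\gamma$, then $L_0$ has at least two positive eigenvalues by (4). For large $t$, the operator $L_0-tS^{-1}$ has only one. It is therefore singular for some $t>0$, and this $t$ is an eigenvalue of $L$. ∎

### A.4 Proof of Theorem 3

We use a form of Kahan's inequality, and include its proof.

**Lemma 4.** *Let $H$ be self-adjoint on a finite-dimensional Hilbert space. If all eigenvalues of $H-\Delta$ have real part at most $\gamma$, then $\sum_i(\lambda_i(H)-\gamma)_+^2\le2\|\Delta\|_{\rm HS}^2$.*

*Proof.* Take a complex Schur form $H-\Delta=D+N$, with $D$ diagonal and $N$ strictly upper triangular. Write $\operatorname{Re}M=(M+M^*)/2$ and $\operatorname{Im}M=(M-M^*)/2i$. The matrix $\operatorname{Im}N$ is the off-diagonal part of $-\operatorname{Im}\Delta$. Hence
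$$\|\operatorname{Re}N\|_{\rm HS}=\|\operatorname{Im}N\|_{\rm HS}\le\|\operatorname{Im}\Delta\|_{\rm HS}.$$
Put $M=\operatorname{Re}N+\operatorname{Re}\Delta$. Then $\|M\|_{\rm HS}\le\sqrt2\|\Delta\|_{\rm HS}$ and $H=\operatorname{Re}D+M\preceq\gamma I+M$. Weyl's monotonicity gives $\lambda_i(H)-\gamma\le\lambda_i(M)$, and the claim follows. ∎

*Step 1: pointwise bounds.* Put $\kappa=\omega^{2\beta}$. Since $1/u=\sum_cv(c)p_c^\beta$, the values of $u$ differ by a factor of at most $\omega^\beta$. So the values of each $q_c$ differ by a factor of at most $\kappa$. Moreover,
$$\frac1{\kappa k}\le q_c(x)\le\frac\kappa k. \tag{6}$$
For SwAV this follows from $\mathbb Eq_c=1/k$. For DINO it follows from $v(c)p_c^\beta\in[\omega^{-\beta},\omega^\beta]$. The density $\nu_c/\pi$ has mean one, so it lies in $[1/(\kappa\omega),\kappa\omega]$.

*Step 2: removing column constants.* Let $\mathcal H=\bigoplus_cL_0^2(\nu_c)$, where $L^2_0$ denotes the functions of mean zero. Let $C$ subtract the $\nu_c$-mean from each column. Since $J$ annihilates column constants, every eigenvalue of $CJ|_{\mathcal H}$ is an eigenvalue of $J$. By Lemma 1,
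$$\gamma\,CJ|_{\mathcal H}=H-\Delta,\qquad H=K|_{\mathcal H},\qquad \Delta\psi=C\big(K_c\,a(\psi)\big)_{c\in[k]} .$$
The operator $H$ is self-adjoint. Its eigenvalues are the $\lambda_i(K_c)$ with $i\ge2$.

*Step 3: the coupling is small.* For DINO, Jensen's inequality and (6) give $\|a\|^2\le(\kappa/k)\sum_c\|\psi_c\|^2$. For SwAV, normalize $\mathbb Ea=0$. An orthogonal projection does not increase the norm, so
$$\frac{\|a\|^2}\kappa\le\sum_c\mathbb E\big[q_c(a+b(c))^2\big]\le\sum_c\mathbb E[q_c\psi_c^2]\le\frac\kappa k\sum_c\|\psi_c\|^2 .$$
In both cases $\|a(\psi)\|^2\le(\kappa^3\omega/k)\|\psi\|_{\mathcal H}^2$.

Since $p_c(x)$ is an average of values of $q_c$, we have $K_c(x,x')\le\kappa A(x,x')$. As a map from $L^2(\pi)$ to $L^2(\nu_c)$, the operator $K_c$ therefore satisfies
$$\|K_c\|_{\rm HS}^2=\sum_{x,x'}\frac{\nu_c(x)K_c(x,x')^2}{\pi(x')}\le\kappa^3\omega\sum_{x,x'}\frac{\pi(x)A(x,x')^2}{\pi(x')}=\kappa^3\omega\operatorname{Tr}A^2 .$$
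Summing over the $k$ columns and multiplying by the bound on $a$ cancels the factor $k$:
$$\|\Delta\|_{\rm HS}^2\le\kappa^6\omega^2\operatorname{Tr}A^2=\omega^{12\beta+2}\operatorname{Tr}A^2 .$$
Stability and Lemma 4 give the first claim.

*Step 4: counting.* Each prototype with $\theta_c>(1+\gamma)/2$ contributes at least $(1-\gamma)^2/4$ to the sum. By (6), it has mass at most $\kappa/k$ at every view. This gives the bound $k_0/k$.

Under the $\Lambda$ condition, $Aq_c\in[\mu_c/\Lambda,\Lambda\mu_c]$, so $\omega\le\Lambda^2$. Also $\operatorname{Tr}A^2=\sum_{x,x'}\mathcal P(x,x')^2/(\pi(x)\pi(x'))\le\Lambda$. ∎

### A.5 Proof of Lemma 2

The argument is the standard one for avoiding saddles (Lee et al., 2016). Let $F$ be the map (2), which is analytic on the connected state space. At the uniform state, $J$ is the product of two commuting positive semidefinite operators, so $DF$ is invertible there. Hence the critical set of $F$ is null, and preimages of null sets are null.

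At an unstable equilibrium, split the tangent space into invariant subspaces $E_u\oplus E_s$, according to whether the eigenvalues of $DF$ have modulus above one. In suitable norms, $DF$ expands $E_u$ by at least $s_1$ and has norm at most $s_0$ on $E_s$, where $s_1>s_0\ge1$. On a small closed ball, $F$ minus its linearization has an arbitrarily small Lipschitz constant.

Suppose that two distinct orbits stay in this ball and that their initial difference lies in $E_u$. By induction, the $E_u$ component of their difference dominates the $E_s$ component and grows geometrically, which is impossible. So the closed set of points whose orbits stay in the ball meets each translate of $E_u$ at most once. It is null by Fubini's theorem. Countably many such balls cover the unstable equilibria by their interiors, and taking iterated preimages proves the first claim.

Under the $\Lambda$ condition, $\omega(F(p))\le\max\{\omega(p),\Lambda^2\}$. The bound (6) holds at any state, so the entries of $p$ stay bounded away from zero. ∎

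### A.6 Proof of Lemma 3

Write $h=\sum_{c\text{ good}}q_c(f-f_c)+Bf$. For good $c$, the function $\tilde f=f-f_c$ has $\nu_c$-mean zero. By (4) and $\theta_c\le\theta$,
$$\begin{aligned}
\|A^{1/2}(q_c\tilde f)\|^2&=V_c\langle\tilde f,K_c\tilde f\rangle_{\nu_c}\le\frac{\theta}{1-\theta}V_c\langle\tilde f,(I-K_c)\tilde f\rangle_{\nu_c}\\
&=\frac{\theta}{1-\theta}\cdot\frac12\,\mathbb E\big[q_c(x)q_c(x^+)\,|f(x)-f(x^+)|^2\big].
\end{aligned}$$
Now apply $\|\sum_cg_c\|^2\le\sum_c\|g_c\|^2/w_c$, the triangle inequality and $\|A^{1/2}\|\le1$.

For the stated choice of $w$, we have $\sum_cq_c(x)q_c(x^+)/w_c\le\rho\sum_cq_c(x^+)=\rho$. Finally, $\frac12\mathbb E|f(x)-f(x^+)|^2=\langle f,(I-A)f\rangle$. ∎

### A.7 Proof of Theorem 4

*Item 1.* By Theorem 2 we can take $\theta=\gamma$ and $B=0$. Put $g=\sum_cq_cf_c$. Then $\langle f,Ag\rangle=\sum_cf_c\langle f,p_c\rangle=0$, so Lemma 3 gives
$$\langle f,Af\rangle\le\langle h,Ah\rangle\le\frac{\rho}{\beta-1}\big(\|f\|^2-\langle f,Af\rangle\big).$$
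Rearranging proves the first bound. The functions $p_c=Aq_c$ span at most $d$ dimensions. So some nonzero $f$ in the span of the first $d+1$ eigenfunctions is orthogonal to them. Apply the bound to this $f$ and use $\rho\le d$.

*Item 2.* Suppose that $\rho<(1-\theta)/(16(1-\lambda_j(A)))$. Since $\rho\ge1$, we have $\lambda_j(A)>15/16$. Let $\phi_1,\dots,\phi_j$ be orthonormal leading eigenfunctions, and let $h_i$ be their residuals in Lemma 3. Then $\langle\phi_i,Ah_i\rangle\le\|A^{1/2}h_i\|\le1/2$. Therefore
$$\sum_{c\text{ good}}\frac{\langle\phi_i,p_c\rangle\langle\phi_i,q_cp_c\rangle}{V_c}=\lambda_i(A)-\langle\phi_i,Ah_i\rangle\ge\frac13 .$$
Sum over $i$, and apply the Cauchy–Schwarz and Bessel inequalities:
$$\frac j3\le\sum_c\frac{\|p_c\|\,\|q_cp_c\|}{V_c}\le\sum_c\frac{\|p_c\|^2}{V_c}\max q_c\le\rho .$$
The last step uses $\|p_c\|^2=\langle q_c,A^2q_c\rangle\le V_c$. ∎

### A.8 Proof of Theorem 5 and Corollary 1

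Let $f$ be the one-hot encoding of $y$, so that $\frac12|f(x)-f(x^+)|^2=\mathbf 1[y(x)\ne y(x^+)]$. Lemma 3 supplies weights with $D_w(f)\le\rho\alpha$. For $w=\mu$ we have two further bounds:
$$D_\mu(f)\le\varepsilon\sum_c\frac{\mu_c^2}{\mu_c}=\varepsilon,\qquad D_\mu(f)\le\mathbb E\Big[\mathbf 1[y(x)\ne y(x^+)]\sum_c\frac{q_c(x)^2}{\mu_c}\Big]\le\alpha_\infty R_q .$$
The second uses $2st\le s^2+t^2$ and the symmetry of $\mathcal P$. Let $\bar\alpha$ be the minimum of the three bounds, and note that $\alpha\le\bar\alpha$.

Take the linear probe $\hat f=\sum_cp_cf_c$. Then $f-\hat f=(f-Af)+Ah$, and $\|f-Af\|^2\le\langle f,(I-A)f\rangle=\alpha$. By Lemma 3,
$$\|f-\hat f\|^2\le3\Big(\alpha+\frac{\theta\bar\alpha}{1-\theta}+\mathbb EB^2\Big)\le\xi .$$
A misclassified view has $|f-\hat f|^2\ge1/2$, so $\operatorname{Err}\le2\xi$.

Each $f_c$ is a probability vector or zero, and $\mathbb E[p_c\mathbf 1_{y=j}]\le\sqrt{\pi_{\max}}\|p_c\|$. Since $\|f\|=1$,
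$$1-\sqrt\xi\le\langle f,\hat f\rangle\le\sqrt{\pi_{\max}}\sum_c\|p_c\|\le\sqrt{\pi_{\max}R_p}.$$
This proves Theorem 5.

For item 1 of the corollary, take $\theta=\gamma$ and use $\rho\le r$ and $\mathbb EB^2\le r/k$. This gives $\xi\le3r(\alpha/(1-\gamma)+1/k)$. If $r$ is below both $(1-\gamma)/(24\alpha)$ and $k/24$, then $\xi\le1/4$, and so $r\ge R_p\ge1/(4\pi_{\max})$.

For item 2, take $\theta=(1+\gamma)/2$ and use $B\le k_0/k$. If $R_q<(1-\gamma)/(48\alpha_\infty)$, then $\xi\le1/8+3/25<1/4$, and so $R_q\ge R_p\ge1/(4\pi_{\max})$. The remaining claims follow from Theorem 5 and (3). ∎

### A.9 Proof of Theorem 1

We first give a criterion for attraction, which is also used for Theorem 6. Partition the prototypes into groups of identical ones, and give each view an *own* group. Let $G(c)$ be the set of views whose own group contains $c$. Call a perturbation *symmetric* if its columns agree within each group.

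**Lemma 5.** *Let $\sigma<1/(24\beta)$. An equilibrium is attracting if:*

1. *every view gives target mass at least $1-\sigma$ to its own group;*
2. *$K_c(x,G(c))\ge1-2\sigma$ for all $x$ and $c$;*
3. *$\|\Pi\psi\|_\infty\le6\|\psi\|_\infty$ for symmetric $\psi$;*
4. *$\theta_c<\gamma$ whenever the group of $c$ has more than one member.*

*Proof.* The perturbations are spanned by the symmetric ones and the splitting perturbations of Theorem 2. Both subspaces are invariant, and condition 4 handles the second.

Let $\varphi=\Pi\psi$ with $\psi$ symmetric. By (5) and condition 1, $|\varphi_c(x)|\le2\sigma\|\varphi\|_\infty$ for $x\in G(c)$. Conditions 2 and 3 then give $\|\beta\Pi K\varphi\|_\infty\le24\beta\sigma\|\varphi\|_\infty$. Since $J^{t+1}=\beta K(\beta\Pi K)^t\Pi$, the spectral radius is below one. ∎

Condition 3 always holds for DINO, because $\Pi$ is a composition of two centerings.

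*Construction.* Give each color $k/r$ prototypes, and let $G(c)$ be the set of views with the color of $c$. For $t>1$, let $p_c(x)$ be proportional to $t$ on $G(c)$ and to $1$ elsewhere. By symmetry, $v$ is constant for both methods, and
$$kp_c=s_p\,r\mathbf 1_{G(c)}+1-s_p,\qquad kq_c=s_q\,r\mathbf 1_{G(c)}+1-s_q,$$
where
$$s_p=\frac{t-1}{t+r-1},\qquad s_q=\frac{t^\beta-1}{t^\beta+r-1}.$$
Applying $A$ to $q$ multiplies $s_q$ by $\delta$. So we have an equilibrium when $\delta=s_p/s_q$.

Take $\sigma=1/(40\beta^2)$ and $t^\beta=r/\sigma$. Then $1-s_q\le\sigma$ and $\delta=\Theta(r^{\gamma-1})$. For large $r$ we also have $s_p\le1/2$.

*Attraction.* Condition 1 follows from $1-s_q\le\sigma$. Condition 2 follows from
$$K_c\big(x,\mathcal X\setminus G(c)\big)\le\frac{1-s_q}{1-s_p}\le2\sigma .$$

For condition 3 in SwAV, note that $b$ depends only on the color, and normalize it to have mean zero. Put $\bar\psi=\sum_cq_c\psi_c$. The normal equations become
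$$a(y,z)=\bar\psi(y,z)-s_qb(z),\qquad(1-s_q^2)\,b(c)=\mathbb E\big[kq_c(\psi_c-\bar\psi)\big].$$
On $G(c)$ we have $|\psi_c-\bar\psi|\le2(1-s_q)\|\psi\|_\infty$. The complement of $G(c)$ has mass at most $1-s_q$ under $k\pi q_c$. Hence $\|b\|_\infty\le4\|\psi\|_\infty/(1+s_q)$, and
$$\|\Pi\psi\|_\infty\le2\|\psi\|_\infty+(1+s_q)\|b\|_\infty\le6\|\psi\|_\infty .$$

For condition 4, let $x\in G(c)$. With probability $1-(1-\delta)/(kp_c(x))$, the local walk takes a color-preserving step and lands uniformly in $G(c)$. Combined with condition 2, this gives all rows of $K_c^2$ a common component. Doeblin's bound yields
$$\theta_c^2\le2\sigma+\frac{1-\delta}{k\max p_c}\le\frac{\gamma^2}{20}+\frac1{s_pr}. \tag{7}$$
This is below $\gamma^2$ for large $r$, because $s_pr\to\infty$. Lemma 5 applies, and item 1 follows.

*Spectra.* The matrices $k\mathbb C_q$, $k\mathbb C_+$ and $k\mathbb C_p$ have eigenvalue one on constant vectors. On the $(r-1)$-dimensional space of centered functions of the color, their eigenvalues are $s_q^2$, $\delta s_q^2$ and $\delta^2s_q^2$. All other eigenvalues vanish. The filter equals $\delta$ at $s_q^2$ and $1$ at $1$, which proves item 2.

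We have $\operatorname{erank}\mathbb C_q\ge1+(r-1)s_q^2\ge0.9r$. The non-leading eigenvalues of $k\mathbb C_p$ have total mass $O(r^{2\gamma-1})$. If $\beta>2$, the entropy of the normalized spectrum is therefore $O(r^{2\gamma-1}\log r)$, which tends to zero. This proves item 3.

*The second equilibrium.* Exchange class and color, so that $(r,\delta)$ is replaced by $(m,1-\delta)$. For fixed $m$, the ratio $s_p/s_q$ is continuous in $t$ and below one. It tends to $\gamma$ as $t\downarrow1$ and to $1$ as $t\to\infty$. So for small $\delta$ it equals $1-\delta$ at some $t$, and $t\to\infty$ as $\delta\to0$.

Then $(1-s_q)/(1-s_p)\to0$, which gives conditions 1 and 2. Condition 3 is unchanged. The first inequality in (7) gives $\theta_c^2\le2\sigma+\delta<\gamma^2$. Each view gives its largest online probabilities to the prototypes of its class, so the classes are linearly separated. ∎

### A.10 Proof of Theorem 6

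The claim for SwAV is item 1 of Corollary 1 with $y(x)=x$.

For DINO, partition $\mathcal X$ into a singleton $G_0$ and $g$ equal sets $G_1,\dots,G_g$. Put $G(c)=G_c$ for $c\le g$ and $G(c)=G_0$ for $c>g$. Let $n_c$ be the number of prototypes that share $G(c)$, and define
$$q^\circ_c=\mathbf 1_{G(c)}/n_c,\qquad p^\circ=Aq^\circ .$$
With $\pi_c=\pi(G(c))\in[1/m,1/g]$, we have $p^\circ\ge\varepsilon/(mk)$ and
$$\log p_c^\circ-\mathbb E\log p^\circ_c=L_c\,(\mathbf 1_{G(c)}-\pi_c),\qquad L_c=\log\Big(1+\frac{1-\varepsilon}{\varepsilon\pi_c}\Big)\ge\log\frac1\varepsilon .$$

Consider the compact convex set of positive matrices $p$ whose columns $c>g$ are equal and which satisfy $\|\log p-\log p^\circ\|_\infty\le1$. On this set, the centered logarithms differ from those above by at most $2$. For $x\notin G(c)$, comparing $c$ with a prototype in the own group of $x$ gives
$$q_c(x)\le e^{4\beta}\varepsilon^{\beta(1-1/g)}\le e^{4\beta}\varepsilon^{(\beta+1)/2}=\frac{\zeta\varepsilon}{mk}. \tag{8}$$
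So each view gives mass at least $1-\zeta$ to its own group, shared equally within that group. It follows that
$$(1-\zeta)p^\circ\le AT(p)\le(1+\zeta)p^\circ .$$
Thus $A\circ T$ maps the set into itself. Brouwer's theorem gives a fixed point, whose rows automatically sum to one. It has at most $g+1$ distinct prototypes.

We apply Lemma 5 with $\sigma=\zeta$. Conditions 1 and 3 have been checked. Condition 2 follows from (8) and $p\ge\varepsilon/(2mk)$. For $c>g$, the local walk moves from every view to the single point $G_0$ with probability at least $1-2\zeta$. Hence $\theta_c\le2\zeta<\gamma$, and the equilibrium is attracting. ∎
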